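# Saddle Flow Dynamics on Drifting Clocks: Instability and Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** State augmentation makes saddle flows converge for every convex-concave function, and it can be run by separate agents. We ask whether it still works when each agent follows its own clock, whose rate varies arbitrarily in $[1,\kappa]$. It does not: for every $\kappa>1$, the standard, proximal and augmented flows all diverge on a scalar bilinear problem, as does any augmentation with finitely many virtual copies. We then show that a geometric ladder of virtual copies tolerates any prescribed drift. The resulting flow is local, has constant parameters, and drives the residual to zero at a dimension-free rate $t^{-\alpha}$ on every smooth constrained convex-concave problem. For two players and a class of linear laws containing all such augmentations, the best exponent is below $1$ for every $\kappa>1$, tends to $1$ as $\kappa\to1$, and is of order $1/\log\kappa$ as $\kappa\to\infty$. Under strong convexity-strong concavity, a finite ladder converges exponentially, with a time constant whose logarithm has the optimal order.

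## I. Introduction

Saddle flows are attractive in networks because each primal or dual variable can be handed to a separate agent. Their weakness is oscillation. You, Liu and Mallada [1] remove it by tying each variable to a virtual copy of itself. Their augmented flow converges under convexity-concavity alone and adds no coupling between agents, which makes it a distributed linear programming solver.

One coupling remains, however: all agents integrate against the same time variable. For gradient descent this is immaterial, since the objective decreases whatever positive speeds the agents use. For saddle flows, constant unequal speeds can be absorbed into the Lyapunov function [2, Remark 4.7], but speeds that vary cannot. This paper asks whether some augmentation survives such drift, and at what cost.

The closest designs are the finite filter banks of [3] and the dissipative gradient method of [4]. Both use a common clock. The classical theory of bounded asynchrony [5] covers minimization and maps that are nonexpansive in a maximum norm, which excludes general saddle problems. Asynchronous methods for these problems rely on random activations with fixed probabilities [6], a global coordination step [7], or synchronized dual updates [8]. Work on stale gradients [9], [10] keeps a common iteration counter. Borkar [11] balances unequal update frequencies through steps of order $1/n$ in each local counter, but the limiting flow then advances only logarithmically. We know of no polynomial rate for general convex-concave problems under adversarial drift without coordination.

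Our contributions are as follows.

- *Divergence Under Any Drift:* Every linear time-invariant law consisting of an integrator and a fading transient is destabilized by arbitrarily small drift (Theorem 2).
- *Algorithm for Arbitrary Drift:* A ladder of virtual copies tolerates any prescribed $\kappa$, with a polynomial rate in general and an exponential rate under strong convexity-strong concavity (Theorem 3).
- *Small Drift:* Every exponent below $1$ is attained for a range of drifts that does not depend on the number of agents (Theorem 4). For comparison, with a common clock, stationary finite-memory methods are limited to exponent $1/2$ [12], and the optimal exponent for first-order methods is $1$ [13].
- *Matching Limits:* Every drift costs a power of $t$. For two players, the dependence on large $\kappa$ in Theorem 3 has the optimal order (Theorem 7 and Corollary 8).

Several ingredients are borrowed. Geometric filter banks are the generalized Maxwell model of viscoelasticity, and Yarotsky [14] uses them to accelerate quadratic minimization. The slow copies play the role of the anchor in [13]. Our first instability is a parametric resonance, and its persistence follows the usual roughness argument for dichotomies [15]. The convergence proofs replace a Lyapunov function with a Hölder estimate closed by absorption, as in regularity theory.

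*Organization:* Section II sets up the model. Section III proves divergence, Section IV proves convergence of the ladder, and Section V bounds the achievable rates. Section VI treats linear programs and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm. $\Psi$ is the projection onto the feasible set $\mathcal D$, and $\mathcal N(z)$ is its normal cone at $z$.

## II. Problem Formulation

Write $z=(x,y)$ and $F=(\nabla_xS,-\nabla_yS)$. There are $N$ agents. Agent $i$ owns a block $z_i$ of $x$ or of $y$ and observes the corresponding block $F_i(z(t))$.

**Assumption 1.** The set $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_N$ is closed and convex. The function $S$ is convex-concave and continuously differentiable, with a saddle point $z_\star\in\mathcal D$. The map $F$ is $L$-Lipschitz on $\mathcal D$.

Thus $F$ is monotone and $-F(z_\star)\in\mathcal N(z_\star)$. For a step parameter $\eta>0$, we measure progress by
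$$\operatorname{res}(z)=\eta^{-1}\|z-\Psi[z-\eta F(z)]\| .$$
This vanishes exactly at saddle points, and it equals $\|F(z)\|$ when there are no constraints.

**Definition 1 (Clocks).** Clocks with drift $\kappa\ge1$ are functions $\theta_i(t)=\int_0^t\tau_i(s)\,ds$ with measurable rates $\tau_i(s)\in[1,\kappa]$. We set $\chi=\min\{N,\kappa\}$.

The agents know $\kappa$ but not the rates, and they exchange no time stamps. An augmented flow with $M\le\infty$ virtual copies is
$$\begin{aligned}
\dot z_i&=\tau_i\,(v_i-z_i),\qquad \dot{\hat z}^j_i=\tau_i\,a_j\,(z_i-\hat z^j_i),\\
v&=\Psi\Big[z-\eta F(z)-\sum_{j=1}^Mk_j(z-\hat z^j)\Big],
\end{aligned}\tag{1}$$
where $k_j,a_j>0$, $\sum_jk_j<\infty$ and $\sup_ja_j<\infty$. Since $\Psi$ acts blockwise, (1) is local. We take $z(0)\in\mathcal D$ and uniformly bounded initial copies. The vector field is Lipschitz in the supremum norm over $j$, so there is a unique global solution, and $z(t)\in\mathcal D$.

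Without constraints or drift, (1) is the saddle flow of
$$\eta S(x,y)+\sum_j\frac{k_j}{2}\big(\|x-\hat x^j\|^2-\|y-\hat y^j\|^2\big)$$
with gain $a_j/k_j$ on copy $j$. The augmented flow of [1] is the case $M=\eta=1$, $k_1=a_1=\rho$.

Our negative results concern unconstrained problems and a larger class of laws.

**Definition 2 (Response).** Let $H$ be right-continuous and locally of bounded variation, with $H(u)=0$ for $u<0$. Agent $i$ has response $H$ if
$$z_i(t)=z_i^0-\int_{[0,\theta_i(t)]}f_i(\theta_i(t)-u)\,dH(u),\qquad f_i(\theta_i(s)):=F_i(z(s)).\tag{2}$$
Solutions of (2) are understood to be measurable and locally bounded. A response is *concave* if it is nonnegative, nondecreasing and concave on $[0,\infty)$.

**Remark 1.** The standard flow has $H(u)=u$. The proximal flow of [1] has $H_x(u)=1/\rho+u$ and $H_y(u)=u$.

Every unconstrained flow (1) whose copies start at $z^0$ has a concave response with $H(u)\le\eta u$. To see this, put $m_0=1$ and $m_j=k_j/a_j$. The linear part of (1) is $-\mathcal L$, where $\mathcal L$ is the bounded positive semidefinite operator on $\ell^2(m)$ with quadratic form $\sum_jk_j(\xi_0-\xi_j)^2$. By the spectral theorem, $H'(u)=\eta\langle e_0,e^{-u\mathcal L}e_0\rangle$ is nonnegative and nonincreasing. If $M<\infty$, then $H'$ is a positive constant plus decaying exponentials.

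All counterexamples use two agents and the scalar functions
$$S_{\beta,\mu}(x,y)=\tfrac\mu2x^2+\beta xy-\tfrac\mu2y^2 .$$

## III. Divergence Under Clock Drift

We first show that any law resembling a pure integrator on some time scale can be driven into resonance on that scale.

**Lemma 1.** For every $\kappa>1$ there are $\sigma,\varepsilon_0>0$ with the following property. Suppose that $T,b_x,b_y>0$ and
$$\int_{[0,\infty)}e^{-\sigma u}\,\big|d\big(H_\bullet(Tu)/b_\bullet-u\big)\big|<\varepsilon_0,\qquad\bullet\in\{x,y\}.\tag{3}$$
Let $\beta=(b_xb_y)^{-1/2}$, and let $\mu\ge0$ be sufficiently small. Then there are periodic clock rates with drift $\kappa$ and an initial point for which (2) has no bounded solution on $S_{\beta,\mu}$.

*Proof.* Measure time in units of $T$, and divide $x$ and $y$ by $\sqrt{b_x}$ and $\sqrt{b_y}$. Then (2) reads
$$z(t)=z^0+\int_0^tA(s)z(s)\,ds+(\mathcal Ez)(t),\qquad A=\begin{bmatrix}0&-\tau_x\\ \tau_y&0\end{bmatrix},$$
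where $\mathcal E$ collects the signed measures in (3) and the terms proportional to $\mu$.

Let $(\tau_x,\tau_y)$ alternate between $(\kappa,1)$ and $(1,\kappa)$ on intervals of length $\ell=\pi/(2\sqrt\kappa)$. Under $\dot z=Az$, the first interval maps $(x,y)$ to $(-\sqrt\kappa\,y,\,x/\sqrt\kappa)$. The second maps $(x,y)$ to $(-y/\sqrt\kappa,\,\sqrt\kappa\,x)$. The monodromy matrix is therefore $-\operatorname{diag}(\kappa^{-1},\kappa)$. With $\lambda=\ln\kappa/(2\ell)$, the fundamental matrix is $U(t)\operatorname{diag}(e^{-\lambda t},e^{\lambda t})$, where $U$ is periodic and $U(0)=I$.

Put $|f|_\lambda=\sup_te^{-\lambda t/2}\|f(t)\|_\infty$ and $\sigma=\lambda/(2\kappa)$. A lag of $u$ on an agent's clock is a lag of at least $u/\kappa$ in real time. Hence (3) gives $|\mathcal Ez|_\lambda\le2\varepsilon_0|z|_\lambda$ for small $\mu$.

Take $z^0=(0,1)$ and suppose that $z$ is bounded. The function $\xi=U^{-1}(z-\mathcal Ez)$ satisfies $\xi(0)=(0,1)$ and
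$$\dot\xi=\operatorname{diag}(-\lambda,\lambda)\,\xi+g,\qquad g=U^{-1}A\mathcal Ez .$$
Since $\xi_1(0)=0$ and $e^{-\lambda t}\xi_2(t)\to0$,
$$\xi_1(t)=\int_0^te^{-\lambda(t-s)}g_1(s)\,ds,\qquad \xi_2(t)=-\int_t^\infty e^{\lambda(t-s)}g_2(s)\,ds .$$
It follows that $|z|_\lambda\le C\varepsilon_0|z|_\lambda$, with $C$ depending only on $\kappa$. For $\varepsilon_0<1/C$ this forces $z\equiv0$, contradicting $\xi(0)\ne0$. ∎

**Theorem 2.** Let $H_\bullet(u)=c_\bullet u+E_\bullet(u)$ for $\bullet\in\{x,y\}$, where $c_\bullet>0$ and the total variation of $E_\bullet$ on $[0,u]$ is $o(u)$. Let $\kappa>1$. For every sufficiently small $\beta>0$, and then every sufficiently small $\mu\ge0$, some clocks with drift $\kappa$ and some initial point make every solution on $S_{\beta,\mu}$ unbounded.

*Proof.* Take $b_\bullet=c_\bullet T$. The integral in (3) equals $(c_\bullet T)^{-1}\int e^{-\sigma r/T}|dE_\bullet(r)|$, which tends to $0$ as $T\to\infty$. Apply Lemma 1. ∎

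By Remark 1, this covers the standard, proximal and augmented flows of [1], and every flow (1) with $M<\infty$. It also covers the filter banks of [3] on equality-constrained problems. Since $\mu>0$ is allowed, strong convexity-strong concavity does not by itself prevent divergence.

## IV. Convergence Under Clock Drift

### A. Ladder Augmentation

Section III suggests adding a copy on every time scale. Fix $\alpha\in(0,1)$. The *ladder* is the flow (1) with
$$a_j=2^{-j},\qquad k_j=(1-a_j)\rho_j,\qquad \rho_j=(1-2^{-\alpha})\,2^{-\alpha j}.\tag{4}$$
We also use $a_0$ and $\rho_0$, and write $K_J=\sum_{j\ge J}\rho_j=2^{-\alpha J}$. Let $R_0$ bound the initial distances of $z$ and of all copies from $z_\star$.

**Theorem 3.** Let Assumption 1 hold, and let
$$\varepsilon=\frac1{200\sqrt\chi},\qquad 0<\eta\le\frac\varepsilon L,\qquad0<\alpha\le\frac{\varepsilon}{\log_2(4\kappa)} .$$
For all clocks with drift $\kappa$ and all $t\ge0$, the ladder satisfies the following.

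(a) If $M=\infty$, then
$$\|z(t)-z_\star\|\le40\sqrt\chi\,R_0,\qquad \operatorname{res}(z(t))\le\frac{132\sqrt\chi\,R_0}{\eta\,(1+t)^{\alpha}} .$$

(b) If $S$ is $\mu$-strongly convex and $\mu$-strongly concave with $0<\mu\le L$, and $M+1=\lceil\alpha^{-1}\log_2(1/(\eta\mu))\rceil$, then
$$\|z(t)-z_\star\|\le40\sqrt\chi\,R_0\,2^{-\lfloor t/T_\star\rfloor},\qquad T_\star=(\eta\mu)^{-2/\alpha}.$$

For small drift, a much larger exponent is available.

**Theorem 4.** For every $\alpha\in(0,1)$ there are $\varepsilon,C>0$, depending only on $\alpha$, with the following property. If Assumption 1 holds, $\kappa\le1+\varepsilon$ and $\eta L\le\varepsilon$, then the ladder with $M=\infty$ satisfies
$$\|z(t)-z_\star\|\le CR_0,\qquad\operatorname{res}(z(t))\le C\eta^{-1}R_0\,(1+t)^{-\alpha}$$
for all clocks with drift $\kappa$ and all $t\ge0$.

In both theorems, boundedness and continuity of the residual imply that $z(t)$ approaches the set of saddle points.

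The proofs rest on one observation. Over a given time interval, copies that are much faster have already caught up with $z$, and copies that are much slower have barely moved. Neither fact depends on the clocks. Only the intermediate copies feel the drift, and (4) makes their weight small relative to that of the slow copies.

### B. Tracking Estimates

Set $w^0=z$ and $w^j=a_jz+(1-a_j)\hat z^j$ for $1\le j\le M$. Then (1) gives
$$\dot w^j_i=\tau_i\,a_j\,(v_i-w^j_i),\qquad0\le j\le M.\tag{5}$$
From here on we use only $\|w^j(0)-z_\star\|\le R_0$. Write $D_j(t)=\|v(t)-w^j(t)\|$.

If $M=\infty$, put $r=0$. In the setting of Theorem 3(b), put $r=K_{M+1}\le\eta\mu$ and define $w^j\equiv z_\star$ for $j>M$. In both cases the operator
$$\mathcal A(v)=\mathcal N(v)+\eta F(v)-r(v-z_\star)$$
is monotone, and $0\in\mathcal A(z_\star)$. Since $k_j(z-\hat z^j)=\rho_j(z-w^j)$, the definition of $v$ becomes
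$$\sum_{j\ge0}\rho_jw^j-e\in v+\mathcal A(v),\qquad e=\eta\big(F(z)-F(v)\big)+r(v-z).$$
Here $\|e\|\le2\eta LD_0$. The resolvent of $\mathcal A$ is nonexpansive and fixes $z_\star$, so
$$\|v(t)-v(t')\|\le\sum_j\rho_j\|w^j(t)-w^j(t')\|+\|e(t)\|+\|e(t')\|,\tag{6}$$
$$\|v(t)-z_\star\|\le\sum_j\rho_j\|w^j(t)-z_\star\|+\|e(t)\|.\tag{7}$$

Fix $\delta\in(\alpha,1)$ and a finite horizon $\bar t$. Let $R=\max_{t\le\bar t}\|v(t)-z_\star\|$. Let $Q$ be the smallest number with $Q\ge2\max\{R,R_0\}$ and
$$\|v(t)-v(t-u)\|\le Q\,q^\delta,\qquad q:=\frac{1+u}{1+t},\qquad0\le u\le t\le\bar t.\tag{8}$$
This number is finite, and our aim is to bound it independently of $\bar t$. Put
$$P=3\sqrt\chi\,Q,\qquad\omega_j(t)=\Big(\frac{2^j}{1+t}\Big)^\delta .$$

We use three elementary inequalities. Summing geometric series gives
$$\sum_{j<J}\rho_j2^{js}\le\frac{\alpha K_J2^{Js}}{s-\alpha}\quad(s>\alpha),\qquad\sum_{j\ge J}\rho_j2^{-js}\le\frac{2\alpha K_J2^{-Js}}{s}\quad(0<s\le1).\tag{9}$$
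For nondecreasing $\varphi\ge0$, Chebyshev's integral inequality gives
$$\int_0^t\varphi(s)(1+s)^{-\delta}ds\le\frac{(1+t)^{-\delta}}{1-\delta}\int_0^t\varphi(s)\,ds.\tag{10}$$

**Lemma 5.** For $0\le u\le t\le\bar t$ and integers $0\le j\le M$, $0\le J\le M+1$,
$$D_j(t)\le P\min\{1,\omega_j(t)\},\tag{11}$$
$$\sum_{j<J}\rho_jD_j(t)+\|e(t)\|\le\Big(\frac\alpha{\delta-\alpha}+2\eta L\Big)PK_J\,\omega_J(t),\tag{12}$$
$$\sum_{j\ge J}\rho_j\|w^j(t)-w^j(t-u)\|\le\frac{2\alpha}{(1-\delta)^2}\,\frac{\kappa u}{2^J}\,PK_J\,\omega_J(t).\tag{13}$$
The left side of (13) is zero if $J=M+1$.

*Proof.* Fix $j$. For $s<0$, set $v(s)=w^j(0)$ and $\tau_i(s)=1$. By (5), $w_i^j(t)$ is the average of $v_i(t-u)$ over $u\ge0$ under the probability density
$$\pi_i(u)=a_j\,\tau_i(t-u)\,e^{-a_j(\theta_i(t)-\theta_i(t-u))}.$$
For all $u\ge0$ we have $\|v(t)-v(t-u)\|\le W(u):=Q\min\{1,q^\delta\}$. Jensen's inequality gives
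$$D_j(t)^2\le\sum_i\int_0^\infty\|v_i(t)-v_i(t-u)\|^2\pi_i(u)\,du\le\chi\int_0^\infty W(u)^2a_je^{-a_ju}\,du .$$
The second inequality holds with $\kappa$ in place of $\chi$ because $\pi_i(u)\le\kappa a_je^{-a_ju}$. It holds with $N$ because $W$ is nondecreasing and $\int_u^\infty\pi_i\le e^{-a_ju}$. Since $\int(1+u)^2a_je^{-a_ju}du\le5\cdot4^j$, another use of Jensen's inequality proves (11).

Inequality (12) follows from (11), (9) and $K_J2^{J\delta}\ge1$. For $j\le M$, (5), (11) and (10) give
$$\|w^j(t)-w^j(t-u)\|\le\kappa a_j\int_{t-u}^tD_j(s)\,ds\le\frac{\kappa u\,2^{-j}}{1-\delta}\,P\,\omega_j(t).$$
The terms with $j>M$ vanish. Summing with (9) proves (13). ∎

A bound on $Q$ also controls the residual. Splitting the sum at $J=\lceil\log_2(1+t)\rceil$ and using (9),
$$\sum_j\rho_j\min\{1,\omega_j(t)\}\le\Big(1+\frac{2\alpha}{\delta-\alpha}\Big)(1+t)^{-\alpha}.\tag{14}$$
For $M=\infty$, nonexpansiveness of $\Psi$ gives $\eta\operatorname{res}(z)\le2D_0+\sum_j\rho_jD_j$. Therefore
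$$\eta\operatorname{res}(z(t))\le\Big(3+\frac{2\alpha}{\delta-\alpha}\Big)P\,(1+t)^{-\alpha}.\tag{15}$$
For any $M$, we also have $\|z(t)-z_\star\|\le R+P$.

### C. Arbitrary Drift

*Proof of Theorem 3.* Take $\delta=1/\log_2(4\kappa)\le1/2$, so that $\alpha\le\varepsilon\delta$ and $\varepsilon P=0.015\,Q$. For a lag $u$, choose
$$J=\min\{\lceil\log_2(\kappa(1+u))\rceil,\ M+1\}.$$
The left sides of (12) and (13) are then each at most $4\varepsilon PK_J\omega_J(t)$. Moreover, $(2\kappa)^\delta\le2$ gives $\omega_J(t)\le2q^\delta$.

Suppose that $u\le t/2$, and put $t'=t-u$. In (6), bound each term with $j<J$ by
$$\|w^j(t)-w^j(t')\|\le\|v(t)-v(t')\|+D_j(t)+D_j(t').$$
These terms have total weight $1-K_J$. Move their first summands to the left and divide by $K_J$. Since $\omega_J(t')\le\sqrt2\,\omega_J(t)$,
$$\|v(t)-v(t')\|\le(4+4\sqrt2+4)\,\varepsilon P\,\omega_J(t)\le0.42\,Q\,q^\delta .$$
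If $u>t/2$, then $q\ge1/2$, so $\|v(t)-v(t-u)\|\le2R\le3Rq^\delta$. Minimality of $Q$ now yields $Q\le3\max\{R,R_0\}$.

Treat (7) in the same way, with $J$ chosen for the lag $u=t$. For $j<J$ use $\|w^j-z_\star\|\le\|v-z_\star\|+D_j$. For $j\ge J$ use $\|w^j(t)-z_\star\|\le R_0+\|w^j(t)-w^j(0)\|$. This gives
$$R\le R_0+16\,\varepsilon P=R_0+0.24\,Q .$$
Together, the two inequalities give $Q\le11R_0$, $R\le4R_0$ and $P\le33\sqrt\chi R_0$, for every $\bar t$. Hence $\|z(t)-z_\star\|\le40\sqrt\chi R_0$, and (15) proves (a).

For (b), apply (7) and (12) with $J=M+1$. Since $w^j\equiv z_\star$ for $j>M$, we obtain $\|v(t)-z_\star\|\le4\varepsilon P\,\omega_{M+1}(t)$. By (11),
$$\max_{j\le M}\|w^j(t)-z_\star\|\le40\sqrt\chi\,R_0\,\omega_{M+1}(t).$$
We have $2^{M+1}\le2(\eta\mu)^{-1/\alpha}$ and $1/(\eta\mu)\ge200\sqrt\chi$. Thus $T_\star\ge2^{M+1}(80\sqrt\chi)^{1/\delta}$, and the right side is at most $R_0/2$ at $t=T_\star$. The class of admissible clock rates is invariant under time shifts, so the argument can be restarted at each multiple of $T_\star$. ∎

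### D. Small Drift

When $\alpha$ is not small, the fast copies cannot be treated as errors. We compare them instead with filters that run on a common clock.

*Proof of Theorem 4.* Take $\delta=(1+\alpha)/2$ and $\varepsilon\le1$, so that $P\le5Q$. Below, $C$ denotes constants that depend only on $\alpha$.

Define $\bar w^j$ by $\dot{\bar w}^j=a_j(v-\bar w^j)$ and $\bar w^j(0)=w^j(0)$. The difference $g^j=w^j-\bar w^j$ satisfies
$$\dot g^j_i=-a_jg^j_i+a_j(\tau_i-1)(v_i-w^j_i),\qquad g^j(0)=0 .$$
By (10) and (11),
$$\|g^j(t)\|\le\varepsilon\int_0^ta_je^{-a_j(t-s)}D_j(s)\,ds\le C\varepsilon Q\min\{1,\omega_j(t)\}.\tag{16}$$

We first bound $R$. We have $\|\bar w^j(t)-z_\star\|\le R-e^{-a_jt}(R-R_0)$. At a time $t$ where $R$ is attained, (7), (14) and (16) give
$$(R-R_0)\sum_j\rho_je^{-a_jt}\le C\varepsilon Q\,(1+t)^{-\alpha}.$$
The terms with $2^j\ge1+t$ show that the sum is at least $(1+t)^{-\alpha}/(2e)$. Hence
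$$R\le R_0+C\varepsilon Q.\tag{17}$$

We next bound $Q$. Suppose that $q\le1/2$, so that $u\le t/2$. With $v$ extended as in Lemma 5,
$$\bar w^j(t)-\bar w^j(t-u)=\int_0^\infty a_je^{-a_js}\big(v(t-s)-v(t-s-u)\big)\,ds .$$
For $s\le t/2$, (8) bounds the difference in the integrand by $Qq^\delta(1+2s/(1+t))$. For $s>t/2$ the difference is at most $Q$, and this range has mass $e^{-a_jt/2}\le2^{j+1}/(1+t)$. Therefore
$$\|\bar w^j(t)-\bar w^j(t-u)\|\le Qq^\delta+4Q\,\frac{2^j}{1+t}.\tag{18}$$

Let $\Lambda\ge1$ and $J=\lceil\log_2(\Lambda(1+u))\rceil$. In (6), use (16) and (18) for $j<J$, use (13) for $j\ge J$, and use (12) for $e$. Summing with (9),
$$\|v(t)-v(t-u)\|\le Qq^\delta\Big[1-K_J+CK_J\big(\Lambda q^{1-\delta}+\varepsilon\Lambda^\delta+\Lambda^{\delta-1}\big)\Big].$$
Choose in turn $\Lambda$, $q_0\le1/2$ and $\varepsilon$ so that each of $C\Lambda^{\delta-1}$, $C\Lambda q_0^{1-\delta}$ and $C\varepsilon\Lambda^\delta$ is at most $1/4$.

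For $q\le q_0$, the bracket is at most $1-K_J/4$, which is bounded away from $1$ on the finite horizon. For $q>q_0$, the increment is at most $2Rq_0^{-\delta}q^\delta$. Minimality of $Q$ gives $Q\le2q_0^{-\delta}\max\{R,R_0\}$. After decreasing $\varepsilon$ once more, (17) yields $Q\le CR_0$. Both claims follow from (15) and $\|z-z_\star\|\le R+P$. ∎

## V. Limits on the Convergence Rate

The factor $1/\log\kappa$ in Theorem 3 cannot be removed. If a response grows too much between times $T$ and $\kappa T$, the clocks can make the players take turns overreacting to each other.

**Lemma 6.** Let both players have the same concave response $H$, and suppose that $H(\kappa T)\ge10^6H(T)>0$ for some $T>0$. Let $\beta=10^{-4}/H(T)$ and $0\le\mu\le10^{-8}/H(T)$. Then, for some clocks with drift $\kappa$, every solution on $S_{\beta,\mu}$ with $z^0=(0,1)$ is unbounded.

*Proof.* Decreasing $\kappa$ if necessary, assume $H(\kappa T)=10^6H(T)$. Then $\beta H(\kappa T)=100$, $\mu H(\kappa T)\le0.01$ and $|F_i(z)|\le2\beta\|z\|_\infty$.

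The measure $dH$ consists of an atom at $0$ and a nonincreasing density. Hence every interval of length $\ell$ has mass at most $H(\ell)$. Also, $dH$ differs from its shift by $\ell$ by at most $2H(\ell)$ in total variation.

In phase $k$, the interval $[kT,(k+1)T]$, one player has rate $\kappa$ and the other has rate $1$. The fast player is $x$ for even $k$ and $y$ for odd $k$. Put $B_0=Y_0=1$. For $k\ge1$, let $B_k=\max\{1,\sup_{t\le kT}\|z(t)\|_\infty\}$, and let $Y_k$ be the value at time $kT$ of the player who is slow in phase $k$. We show by induction that
$$|Y_k|\ge B_k/2,\qquad B_k\ge25B_{k-1}\quad(k\ge1).$$

Consider phase $k$ with $x$ fast; the other case differs only by a sign. The shift bound gives
$$|y(t)-Y_k|\le2H(T)\cdot2\beta B_{k+1}=4\cdot10^{-4}B_{k+1}.$$
Let $\vartheta=\kappa(t-kT)$, and split the integral (2) for $x(t)$ by phases.

- The current phase contributes $-\beta Y_kH(\vartheta)$, with an error of at most $(0.04+0.01)B_{k+1}$.
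- The preceding phase lasted $T$ on the clock of $x$, and contributes at most $2\cdot10^{-4}B_k$.
- All earlier phases contribute at most $200\sum_{l<k}B_l\le200B_k/24$.

The initial value contributes at most $B_k$. With $Z=100|Y_k|\ge50B_k$, we obtain
$$|x(t)+\beta Y_kH(\vartheta)|\le0.05B_{k+1}+10B_k\le0.05B_{k+1}+0.2Z .$$
Together with the bound on $y$, this gives $B_{k+1}\le1.2Z+0.05B_{k+1}$, so $B_{k+1}\le1.27Z$. At the end of the phase,
$$|Y_{k+1}|\ge0.8Z-0.05B_{k+1}\ge0.73Z .$$
Thus $|Y_{k+1}|\ge B_{k+1}/2$ and $B_{k+1}\ge25B_k$. ∎

**Theorem 7.** Let $\kappa>1$ and $0\le\mu\le10^{-2}$. Let both players have the same concave response $H$, with $H(1)\le1$. Suppose that (2) has a bounded solution on $S_{\beta,\mu}$ for every $\beta\in[0,1/2]$, every initial point and all clocks with drift $\kappa$. Then the following hold even when $\tau_x\equiv\tau_y\equiv1$.

(a) If $\mu=0$, there is $c>0$ such that for every $t\ge1$, some $\beta\le1/2$ gives
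$$\|F(z(t))\|\ge c\,t^{-\bar\alpha}\|z^0\|.$$
Here $\bar\alpha$ depends only on $\kappa$, and it satisfies $\bar\alpha<1$ and $\bar\alpha\le14/\ln\kappa$.

(b) If $\mu>0$, then on $S_{0,\mu}$ we have $\|z(t)\|\ge\|z^0\|/2$ for all $t\le\kappa^{(\log_{10}(1/\mu)-8)/6}$.

*Proof.* We first show that
$$H(\kappa^n)\le10^{6n}\quad\text{for all integers }n\ge0\text{ with }10^{6n}\mu\le10^{-2}.\tag{19}$$
This holds for $n=0$. If it first fails at $n+1$, choose $T\in[\kappa^n,\kappa^{n+1}]$ with $H(T)=10^{6n}$. Then $H(\kappa T)>10^6H(T)$ and $\mu\le10^{-8}/H(T)$, so Lemma 6 contradicts the hypothesis.

Next, suppose that $\|F(z)\|=\gamma\|z\|$ for all $z$, and that $\gamma H(t)\le1/3$. With both rates equal to $1$, (2) gives $\sup_{s\le t}\|z(s)-z^0\|\le\frac13\sup_{s\le t}\|z(s)\|$. Hence
$$\|z(t)\|\ge\|z^0\|/2.\tag{20}$$
Taking $\gamma=\mu$ and the largest $n$ allowed in (19) proves (b).

Now let $\mu=0$. By (19), $H(t)\le10^6t^{14/\ln\kappa}$ for $t\ge1$. To obtain an exponent below $1$, consider concave responses $G$ with
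$$G(1)=1,\qquad G(\Gamma)\ge(\Gamma^2-\Gamma)\,G(1/\Gamma).\tag{21}$$
Since $G(u)/u$ is nonincreasing, any sequence of such responses with $\Gamma\to\infty$ satisfies $G(u)\to u$ for every $u>0$. By concavity, $G(0)\to0$, $G'\to1$ almost everywhere, and $G'\le1$ on $(1,\infty)$. Scheffé's lemma on $[0,1]$ and dominated convergence on $(1,\infty)$ then give $\int e^{-\sigma u}|d(G(u)-u)|\to0$.

Consequently there is $\Gamma=\Gamma(\kappa)\ge2$ for which (21) makes this integral smaller than $\varepsilon_0$. Apply Lemma 1 to $G(u)=H(Tu)/H(T)$, with $b_x=b_y=H(T)$. The boundedness hypothesis forces
$$H(\Gamma T)<(\Gamma^2-\Gamma)\,H(T/\Gamma)\qquad\text{whenever }H(T)\ge2 .$$
Iterating gives $H(t)=O(t^{\alpha_1})$ with $\alpha_1=\ln(\Gamma^2-\Gamma)/\ln(\Gamma^2)<1$.

Set $\bar\alpha=\min\{\alpha_1,14/\ln\kappa\}$, and choose $C\ge1$ with $H(t)\le Ct^{\bar\alpha}$ for $t\ge1$. Taking $\beta=\gamma=1/(3Ct^{\bar\alpha})$ in (20) proves (a). ∎

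Consider two players on unconstrained problems with $L=1$. Let $\alpha_\star(\kappa)$ be the supremum of the exponents $\alpha$ for which some common concave response with $H(1)\le1$ guarantees
$$\|F(z(t))\|\le C(1+t)^{-\alpha}\|z^0-z_\star\|,$$
uniformly over all problems satisfying Assumption 1 and all clocks with drift $\kappa$. Remark 1 and Theorems 3, 4 and 7 give the following.

**Corollary 8.** For every $\kappa>1$ we have $\alpha_\star(\kappa)<1$ and
$$\frac1{283\log_2(4\kappa)}\le\alpha_\star(\kappa)\le\frac{14}{\ln\kappa}.$$
Moreover, $\alpha_\star(\kappa)\to1$ as $\kappa\downarrow1$.

**Remark 2.** Theorems 3(b) and 7(b) match in the same sense. For two players, $\kappa\ge2$ and large $1/\mu$, the best guaranteed time to halve the distance to the saddle point within this class is $\exp\Theta\big(\ln\kappa\cdot\ln(1/\mu)\big)$.

## VI. Application to Linear Programming

Consider a solvable program $\min\{c^Tx:Ax\le b\}$ with $A\in\mathbb R^{m\times n}$. Its Lagrangian satisfies Assumption 1 with
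$$F(x,y)=(c+A^Ty,\;b-Ax),\qquad\mathcal D=\mathbb R^n\times\mathbb R^m_{\ge0},\qquad L=\|A\|.$$
Assign one agent to each variable and one to each constraint. In the ladder, each agent reads the same quantities as in the distributed solver of [1] and keeps its copies private.

Since $\chi\le\kappa$, Theorem 3(a) shows that the agents approach the primal-dual optimal set under any prescribed drift. The residual exponent is $1/(200\sqrt\kappa\log_2(4\kappa))$, independently of $n$, $m$ and the data. If the drift is small enough, Theorem 4 provides any exponent below $1$.

## VII. Conclusion

The convergence of the augmented saddle flow depends on the agents' clock rates keeping fixed ratios, and no finite number of virtual copies removes this dependence for all convex-concave problems. A ladder with one copy per time scale does remove it, using only local information and constant parameters. For two players, the resulting exponent has the optimal order for large drift and the optimal limit for small drift.

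The results have several limitations. The numerical constants are far from sharp, and communication delays are not modeled. When saddle points are not unique, we prove convergence to their set and not to a single point. The rate lower bounds concern a common concave response and do not cover nonlinear protocols that synchronize the agents. For many agents and large drift, a factor $\sqrt{\min\{N,\kappa\}}$ remains between the upper and lower bounds on the exponent.
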